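\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}

\begin{document}
\title{\textbf{Irreversible Investment with Jumps:\\ a Sharp Error Bound for the Brownian Boundary}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} A firm expands its capacity irreversibly while its profit is driven by $e^X$, where $X$ is a L\'evy process. We ask how far its optimal investment boundary $b$ can lie from the boundary $b^\circ$ for the Brownian motion with the same mean and variance as $X$. Suppose that $X$ has a finite third moment, and let $\ell$ be the third absolute moment of its L\'evy measure divided by its variance. If the marginal profit, as a function of the log-shock, is nondecreasing with a convex derivative, we prove that
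\[ b^\circ(x)\le b(x)\le b^\circ(x+\ell/2). \]
The shift does not depend on the drift, the discount rate or the profit function, and the constant $1/2$ is best possible. The proof rests on an inequality for ladder heights, which also gives sharp third-moment bounds for random walks. For marginal profits that are merely nondecreasing and convex we obtain the shift $\ell$, also when only one independent component of the shock is replaced by a Brownian motion. The constant $1/2$ applies to Cobb-Douglas profits and to CES profits with elasticity of substitution in $(1,6]$.

\smallskip
\textbf{Key words}: irreversible investment, free-boundary, L\'evy process, Wiener-Hopf factorization, diffusion approximation, ladder heights.

\smallskip
\textbf{MSC2020 subject classification}: 60G51, 60G40, 60E15, 93E20, 91B70.

\smallskip
\textbf{JEL classification}: C61, D25, E22, G31.

\section{Introduction}

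In the classical theory of irreversible investment the state of the market is a geometric Brownian motion, and the firm adds capacity whenever its capacity falls below a curve, the optimal investment boundary (see \cite{Bertola} and \cite{DP}). Shocks of the form $e^X$, with $X$ a L\'evy process, were studied in \cite{Boy}, \cite{BL} and \cite{RS}. For a general concave and supermodular profit $\pi$, and for $X$ hitting points, Ferrari and Salminen \cite{FS} characterized the boundary $b$ by
\begin{equation}\label{eq:FS}
\E\big\{\pi_c(e^{x-J},b(x))\big\}=r,\qquad x\in\R .
\end{equation}
Here $r$ is the discount rate and $-J$ is the infimum of $X$ up to an independent exponential time of rate $r$.

The reason given in \cite{FS} for leaving the Brownian model is the skewness and kurtosis of market data. It is then natural to ask \emph{how much these features can move the solution of \eqref{eq:FS}}. The equation does not show this directly, since the law of $J$ is rarely explicit and depends on the whole L\'evy measure $\Pi$.

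In this paper we answer the question in terms of the single length
\begin{equation}\label{eq:ell}
\ell:=\frac1{\sigma^2}\int_\R|z|^3\,\Pi(dz),\qquad \sigma^2:=\operatorname{Var}X_1 .
\end{equation}
Let $b^\circ$ be the boundary for the Brownian motion with the same mean and variance as $X$. Our main result, Theorem \ref{thm:main}, states that
\[ b^\circ(x)\le b(x)\le b^\circ(x+\ell/2) \]
whenever $\ell<\infty$ and $x\mapsto\pi_c(e^x,c)$ is nondecreasing with a convex derivative. The constant $1/2$ cannot be improved. The bound holds for every drift and every discount rate, although $J$ may grow without limit as $r\downarrow0$.

Theorem \ref{thm:partial} only requires $x\mapsto\pi_c(e^x,c)$ to be nondecreasing and convex. It shows that replacing one independent component of the shock by a Brownian motion with the same mean and variance lowers the boundary, by a shift of at most the $\ell$ of that component. The rest of the shock may be any L\'evy process. For this second theorem we do not determine the best constant, which lies between $1/2$ and $1$.

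The closest earlier results on boundaries are asymptotic. Corrected diffusion approximations shift a Brownian boundary by a mean overshoot as the step size tends to zero (see \cite{Siegmund} and \cite{LYA}), and the correction of half a step for the simple random walk goes back to \cite{CP}. Non-asymptotic exponential approximations of geometric sums, as in \cite{Brown} and \cite{PR}, apply to the maximum of a random walk, but they involve the moments of its ladder heights. The inequality $b^\circ\le b$ is the easy half of our theorem and combines ideas of \cite{Brown} and Kingman \cite{Kingman}. The difficulty lies in the other half, where ladder moments have to be bounded by moments of $\Pi$ with no loss in the constant.

For the ladder height $H$ of a centered random walk with step $\Gamma$, Mogul'skii \cite{Mog} proved $\E H\le \E|\Gamma|^3/\E\Gamma^2$. The bound $\E H^2/\E H\le C\,\E|\Gamma|^3/\E\Gamma^2$, with an unspecified absolute constant $C$, appears in \cite[Lemma 5]{DTW}. As a by-product we find that the best constant is $C=1$, and we obtain a sharp lower companion to Kingman's bound (Corollary \ref{cor:walk}). We are not aware of earlier proofs of these two inequalities.

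Section \ref{sec:problem} sets up the problem. Section \ref{sec:main} contains the sharp bound, and Section \ref{sec:partial} treats the replacement of one component. Cobb-Douglas and CES profits are discussed in Section \ref{sec:examples}.

\section{The Optimal Investment Problem}\label{sec:problem}

\subsection{Setting and Basic Assumptions}

Let $X$ be a real L\'evy process with $X_0=0$, L\'evy measure $\Pi$ and $\E e^{i\xi X_t}=e^{-t\Psi(\xi)}$. Compound Poisson processes and subordinators are allowed. Given $r>0$ and an initial capacity $y\geq0$, the firm chooses an adapted, nondecreasing, left-continuous process $\nu$ with $\nu_0=0$ so as to maximize
\begin{equation}\label{eq:payoff}
\E\bigg\{\int_0^\infty e^{-rt}\pi(e^{x+X_t},y+\nu_t)\,dt-\int_0^\infty e^{-rt}d\nu_t\bigg\}.
\end{equation}
We write $\pi_c$ for the derivative of $\pi$ in its second argument, and $f_y(x):=\pi_c(e^x,y)$.

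\begin{assumption}\label{ass:basic}
The function $(x,y)\mapsto f_y(x)$ is continuous on $\R\times(0,\infty)$ and nondecreasing in $x$. It is strictly decreasing in $y$, from $\infty$ at $y=0$ to a constant $\kappa\in[0,r)$ at $y=\infty$.
\end{assumption}

Our comparison results need one of two further conditions.

\begin{assumption}\label{ass:cx}
For every $y>0$ the function $f_y$ is convex.
\end{assumption}

\begin{assumption}\label{ass:cx3}
For every $y>0$ the function $f_y$ is differentiable and $f_y'$ is convex.
\end{assumption}

Under Assumption \ref{ass:basic} the second condition implies the first, since a nonnegative convex function that is integrable at $-\infty$ is nondecreasing.

As in \cite{FS}, the \emph{optimal investment boundary} is $b(x)=b_X(x):=\sup\{y>0:v(x,y)=1\}$, where
\begin{equation}\label{eq:v}
v(x,y):=\inf_\tau\E\bigg\{\int_0^\tau e^{-rt}f_y(x+X_t)\,dt+e^{-r\tau}\bigg\}
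\end{equation}
and $\tau$ ranges over stopping times. Under the standing hypotheses of \cite[Section 2]{FS}, the capacity process $y\vee\sup_{s<t}b(x+X_s)$ maximizes \eqref{eq:payoff} whenever its expected cost and payoff are finite. The definition of $b$ needs no integrability condition.

\subsection{The Wiener-Hopf Factors and the Boundary}

Let $T$ be an independent exponential time of rate $r$, and put
\[ M:=\sup_{t\le T}X_t,\qquad J:=-\inf_{t\le T}X_t . \]
We use three standard facts (see \cite[Chapter VI]{Bertoin} and \cite[Section 45]{Sato}). First, $M-X_T$ is independent of $M$ and has the law of $J$. Second,
\begin{equation}\label{eq:spitzer}
-\log\E e^{-zJ}=\int_0^\infty\frac{e^{-rt}}t\,\E\big\{1-e^{-zX_t^-}\big\}\,dt,\qquad z\ge0 .
\end{equation}
Third, for $\operatorname{Re}z\ge0$,
\begin{equation}\label{eq:phi}
\E e^{-zM}=\frac1{1+\phi_+(z)},\qquad \E e^{-zJ}=\frac1{1+\phi_-(z)},
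\end{equation}
where $\phi_\pm(z)=\mathrm d_\pm z+\int_{(0,\infty)}(1-e^{-zs})\,n_\pm(ds)$ are Laplace exponents of subordinators, possibly zero. For a compound Poisson process, \eqref{eq:phi} says that $M$ and $J$ are geometric sums of strict ladder heights.

We need equation \eqref{eq:FS} without the hitting hypothesis of \cite[Theorem 3.3]{FS}. The argument below is the known one based on expected suprema (cf.\ \cite{BL} and \cite{CST}), and we include it for completeness.

\begin{proposition}\label{prop:eq}
Under Assumption \ref{ass:basic}, for every L\'evy process, $b(x)$ is the unique $y>0$ such that $\E f_y(x-J)=r$.
\end{proposition}

\begin{proof}
The function $y\mapsto\E f_y(x-J)$ decreases strictly and continuously from $\infty$ to $\kappa$. Fix $y$, and write $f=f_y$ and $\bar f(x)=\E f(x-J)$. It suffices to show that $v(x,y)=1$ if and only if $\bar f(x)\ge r$.

Let $C(\tau)$ be the expectation in \eqref{eq:v}, and suppose for the moment that $f$ is bounded. Put $M^\tau:=\sup_{\tau\le t\le T}X_t$ on $\{\tau\le T\}$. The factorization and the strong Markov property give
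\begin{align*}
rC(\tau)&=\E\bar f(x+M)-\E\{\bar f(x+M^\tau)-r;\,\tau\le T\}\\
&\ge\E\{\bar f(x+M);\,T<\tau\}+r\,\PP(\tau\le T),
\end{align*}
with equality if $\tau$ is an upward first passage time.

If $\bar f(x)\ge r$, apply this to the bounded function $f(\cdot\wedge x)\le f$ to get $C(\tau)\ge1$ for all $\tau$. If $\bar f(x)<r$, choose $x_1>x$ with $\bar f(x_1)<r$ and let $\tau:=\inf\{t:x+X_t>x_1\}>0$. Replacing $f$ by $f(\cdot\wedge x_1)$ does not change $C(\tau)$, and the case of equality gives $C(\tau)<1$.
\end{proof}

Consequently, for two L\'evy processes $X,\widetilde X$ and $x,\tilde x\in\R$,
\begin{equation}\label{eq:compare}
\E f_y(x-J)\le\E f_y(\tilde x-\widetilde J)\ \text{ for all }y>0
\quad\Longrightarrow\quad b_X(x)\le b_{\widetilde X}(\tilde x).
\end{equation}

Suppose now that $X_1$ has mean $\mu$ and variance $\sigma^2\in(0,\infty)$. We mark by $\circ$ all objects associated with $\mu t+\sigma B_t$, where $B$ is a standard Brownian motion. The variables $M^\circ$ and $J^\circ$ are exponential, with respective means $a_+^\circ$ and $a_-^\circ$ satisfying
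\begin{equation}\label{eq:acirc}
a^\circ_\pm=\frac{\sqrt{\mu^2+2r\sigma^2}\pm\mu}{2r},\qquad
a_+^\circ-a_-^\circ=\frac\mu r,\qquad 2a_+^\circ a_-^\circ=\frac{\sigma^2}r .
\end{equation}

Let $\zeta$ have the law $\sigma^{-2}(\sigma_0^2\delta_0(dz)+z^2\Pi(dz))$, where $\sigma_0^2$ is the Gaussian coefficient of $X$. Thus $\ell=\E|\zeta|$. Put $W:=V\zeta$, where $V$ is independent of $\zeta$ with density $2(1-s)$ on $[0,1]$. By Taylor's formula the generator of $X$ is $g\mapsto\mu g'+\frac{\sigma^2}2\E g''(\cdot+W)$, and
\begin{equation}\label{eq:W}
\Psi(\xi)=-i\mu\xi+\tfrac12\sigma^2\xi^2\,\E e^{i\xi W},\qquad \E|W|=\ell/3 .
\end{equation}

\section{The Sharp Bound for the Optimal Investment Boundary}\label{sec:main}

Throughout this section $\E|X_1|^3<\infty$ and $\sigma^2>0$. The following is our main result.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:basic} and \ref{ass:cx3} hold, and let $X$ be a L\'evy process with finite third moment and positive variance. Then, with $\ell$ as in \eqref{eq:ell},
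\begin{equation}\label{eq:main}
b^\circ(x)\le b(x)\le b^\circ(x+\ell/2),\qquad x\in\R .
\end{equation}
The constant $1/2$ cannot be replaced by a smaller one, even if $\mu$, $\sigma$, $r$ and a Cobb-Douglas profit $\pi(z,c)=z^\alpha c^\beta$, $\alpha,\beta\in(0,1)$, are fixed in advance.
\end{theorem}

The proof is given in Section \ref{sec:proof}, after we have bounded the first two moments of the subordinators in \eqref{eq:phi} in terms of $\ell$.

\subsection{An Inequality for the Ladder Heights}

Put $a_+:=\E M$ and $a_-:=\E J$. Both $M$ and $J$ have finite third moments, because $\sup_{t\le1}|X_t|$ does \cite[Theorem 25.18]{Sato}. By \eqref{eq:phi} they are distributed as subordinators with exponents $\phi_\pm$ at an independent exponential time of mean one. Hence $a_\pm=\mathrm d_\pm+\int s\,n_\pm(ds)$ and $\int s^3n_\pm(ds)<\infty$.

Let $L_\pm$ be the size-biased jumps of these subordinators, with laws
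\[ a_\pm^{-1}\big(\mathrm d_\pm\delta_0(ds)+s\,n_\pm(ds)\big), \]
and let $L_\pm:=0$ if $a_\pm=0$. Put $m_\pm:=\E L_\pm$ and $S_\pm:=U_\pm L_\pm$, with $U_\pm$ uniform on $[0,1]$. The variables $L_+,L_-,U_+,U_-$ are independent of each other and of $(X,T)$. Then $\E L_\pm^2<\infty$ and
\begin{equation}\label{eq:S}
\phi_\pm(z)=a_\pm z\,\E e^{-zS_\pm}.
\end{equation}
Finally, for $x,y\geq0$ set
\[ A(x,y):=6\,\E|U_-x-U_+y|=x+y+\frac{2(x-y)^2}{x\vee y},\qquad A(0,0)=0, \]
and write $\D g(x):=\E g'(x-S_+)$.

\begin{lemma}\label{lem:mom}
One has $a_+-a_-=\mu/r$ and
\begin{align}
\sigma^2/r&=a_-m_-+a_+m_++2a_-a_+,\label{eq:m2}\\
\ell\sigma^2/r&=a_-\E L_-^2+a_+\E L_+^2+a_-a_+\E A(L_-,L_+).\label{eq:m3}
\end{align}
Moreover, if $a_->0$, then for every smooth $g\ge0$ with compact support in $(0,\infty)$,
\begin{equation}\label{eq:pos}
\E\bigg\{\frac{(g+a_+\D g)(L_-)}{L_-};\,L_->0\bigg\}\ge0 .
\end{equation}
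\end{lemma}

\begin{proof}
The first identity is $\E M-\E J=\E X_T$. The factorization reads
\[ 1+\Psi(\xi)/r=(1+\phi_+(-i\xi))(1+\phi_-(i\xi)). \]
Insert \eqref{eq:W} and \eqref{eq:S}. In the two terms that contain only one of $\phi_\pm$, write $e^{\pm i\xi S}=1\pm i\xi\int_0^Se^{\pm i\xi s}ds$. The terms linear in $\xi$ cancel. Dividing by $\xi^2$ and inverting the Fourier transform, we obtain
\begin{equation}\label{eq:vigon}
\begin{split}
\frac{\sigma^2}{2r}\,\PP(W\in ds)={}&a_+\PP(0<s<S_+)\,ds+a_-\PP(0<-s<S_-)\,ds\\
&+a_-a_+\PP(S_+-S_-\in ds).
\end{split}
\end{equation}
Integrating $1$ and $|s|$ gives \eqref{eq:m2} and \eqref{eq:m3}. Integrating $g''(-s)$ gives
\[ \frac1r\int g(-z)\,\Pi(dz)=a_-\E\big\{(g+a_+\D g)'(U_-L_-)\big\}. \]
The left-hand side is nonnegative. Since $g+a_+\D g$ vanishes near $0$, averaging over $U_-$ yields \eqref{eq:pos}.
\end{proof}

\begin{remark}
Identity \eqref{eq:vigon} is an integrated form of Vigon's \emph{\'equations amicales} \cite{Vigon}. When $a_\pm$ are large, we shall essentially need $\E A(L_-,L_+)\ge2m_-$. This is false for arbitrary independent variables, since $A(4,3)<8$. The proof must therefore use the positivity of $\Pi$, which is expressed by \eqref{eq:pos}.
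\end{remark}

The next lemma supplies the test function for \eqref{eq:pos}.

\begin{lemma}\label{lem:test}
Suppose that $m_+=1$, and let $m\ge1$ and $a\ge0$. Put
\[ q(x):=x(x-m)^2,\qquad h(x):=x\,\E\{A(x,L_+)-2x\},\qquad x>0. \]
There is a Lipschitz function $g\ge0$ on $\R$, vanishing outside $[0,m]$, such that $g+a\D g\le q+ah$ almost everywhere on $(0,\infty)$.
\end{lemma}

\begin{proof}
Write $\eta:=L_+$, so that $\E\eta=1$, and let
\[ \chi(y):=\frac{(y-1)^2}{1\vee y},\qquad w:=\E\chi(\eta)<\infty . \]
Define
\[ \psi_0(x):=(1-x)^+,\qquad \psi_1(x):=((m-x)^+)^2,\qquad g_i(x):=(x-w)^+\psi_i(x). \]
We shall show that, for $x>0$ outside $\{w,1,m\}$,
\begin{equation}\label{eq:claims}
\D g_0\le h,\qquad g_0+\D g_1\le q+h .
\end{equation}
Since $g_1\le q$, the function $g:=(g_1+ag_0)/(1+a)$ then satisfies
\[ (1+a)(g+a\D g)=g_1+a(g_0+\D g_1)+a^2\D g_0\le(1+a)(q+ah), \]
as required.

\medskip\noindent\emph{Step 1: preliminary bounds.} We have $h(x)=\E\Theta(x,\eta)$, where
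\[ \Theta(x,y):=x(y-x)+\frac{2x(x-y)^2}{x\vee y}. \]
Dropping the last term gives $h(x)\ge x(1-x)$. Both $\Theta(x,\cdot)$ and $\chi$ are twice continuously differentiable, with second derivatives $4(1\wedge x^3y^{-3})$ and $2(1\wedge y^{-3})$. Hence $\Theta(x,\cdot)-2\chi$ is convex for $x\ge1$, and Jensen's inequality gives
\begin{equation}\label{eq:h}
h(x)\ge(x-1)(x-2)+2w,\qquad x\ge1 .
\end{equation}

Put $p:=x-w$. If $p<0$, then $\D g_i(x)=0$. If $p>0$, then for $y>0$
\[ g_i(x)-g_i(x-y)=(p\wedge y)\psi_i(x)-(p-y)^+\big(\psi_i(x-y)-\psi_i(x)\big). \]
Given $\eta=y>0$, the mean of $g_i'(x-U_+\eta)$ is this difference divided by $y$. On $\{\eta=0\}$ we use $g_i'(x)\le\psi_i(x)$. Thus
\begin{equation}\label{eq:Dg}
\D g_i(x)\le\psi_i(x)\,\E\Big\{1\wedge\frac p\eta\Big\}
-\E\Big\{(p-\eta)^+\frac{\psi_i(x-\eta)-\psi_i(x)}\eta;\,\eta>0\Big\}.
\end{equation}
The last expectation is nonnegative, because $\psi_i$ is nonincreasing.

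\medskip\noindent\emph{Step 2: the case $x<1$.} For $0<p\le1$ and $y\ge0$,
\[ 1\wedge\frac py\le p-p(y-1)+\chi(y). \]
For $y\ge p$ this follows from $1/y=1-(y-1)+(y-1)^2/y$ and $p/y\le1/(1\vee y)$. It extends to $y<p$ because the right-hand side decreases on $[0,1]$. Therefore $\E\{1\wedge (p/\eta)\}\le p+w=x$. By \eqref{eq:Dg}, and trivially if $p<0$, we get $\D g_i(x)\le x\psi_i(x)$. So $\D g_1(x)\le q(x)$, while $\D g_0(x)$ and $g_0(x)$ are both at most $x(1-x)\le h(x)$. This proves \eqref{eq:claims}.

\medskip\noindent\emph{Step 3: the case $x>1$.} Here $g_0(x)=0$, $\D g_0(x)\le0$ and $\D g_1(x)\le\psi_1(x)\le q(x)$. We may therefore assume $h(x)<0$. With $\varepsilon:=x-1$, inequality \eqref{eq:h} then gives $2w<\varepsilon(1-\varepsilon)$. Hence
\[ 0<\lambda:=\varepsilon-w\le\varepsilon<1,\qquad p=1+\lambda, \]
and
\begin{equation}\label{eq:target}
\lambda(1-\varepsilon)-pw=\varepsilon(1-\varepsilon)-2w+w^2\ge-h(x).
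\end{equation}

We use the following observation twice. Let $0\le y_0<1$, and let $G$ satisfy $G(y_0)=G(p)=0<G(1)$ and
\begin{equation}\label{eq:minor}
G(y)\ge G(1)+G'(1)(y-1)-p\chi(y),\qquad y_0\le y\le p .
\end{equation}
The right-hand side is concave on $[0,\infty)$, positive at $1$, and nonpositive at $y_0$ and $p$. It is thus nonpositive outside $(y_0,p)$, and so
\begin{equation}\label{eq:obs}
\E\{G(\eta);\,y_0<\eta<p\}\ge G(1)-pw .
\end{equation}

First take $y_0=\varepsilon$ and $G(y)=(p-y)(y-\varepsilon)/y$. This function lies below its tangent at $1$ by $p\varepsilon(y-1)^2/y$, which is at most $p\chi(y)$ for $y\ge\varepsilon$. So \eqref{eq:minor} holds. As $\psi_0(x-\eta)=(\eta-\varepsilon)^+$, we conclude from \eqref{eq:Dg}, \eqref{eq:obs} and \eqref{eq:target} that
\[ -\D g_0(x)\ge\lambda(1-\varepsilon)-pw\ge-h(x). \]

Next put $d:=(x-m)^+$. Then $\psi_1(x-y)-\psi_1(x)\ge((y-d)^+)^2\ge y(y-2d)^+$, so \eqref{eq:Dg} gives the first inequality in
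\[ \psi_1(x)-\D g_1(x)\ge\E\{(p-\eta)^+(\eta-2d)^+\}\ge\lambda(1-2d)-pw . \]
The second one is trivial if $2d\ge1$. Otherwise it is \eqref{eq:obs} for $y_0=2d$ and $G(y)=(p-y)(y-2d)$, where \eqref{eq:minor} holds because $(y-1)^2\le p\chi(y)$ for $y\le p$. Finally $q(x)\ge(x-m)^2=\psi_1(x)+d^2$, whence
\[ q(x)-\D g_1(x)\ge d^2-2\lambda d+\lambda-pw\ge\lambda(1-\lambda)-pw\ge-h(x), \]
by $\lambda\le\varepsilon$ and \eqref{eq:target}. This proves \eqref{eq:claims}.
\end{proof}

By \eqref{eq:acirc} and Lemma \ref{lem:mom} we may define $\Delta:=a_+^\circ-a_+=a_-^\circ-a_-$.

\begin{proposition}\label{prop:ladder}
For every L\'evy process with finite third moment and positive variance, and every $r>0$,
\begin{equation}\label{eq:ladder}
\ell\sigma^2/r\ge a_-m_-^2+a_+m_+^2+2a_-a_+(m_-\vee m_+).
\end{equation}
Consequently,
\begin{equation}\label{eq:two}
0\le\Delta\le\ell/2,\qquad a_-(m_--\ell)\le\ell^2/8 .
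\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1.} To prove \eqref{eq:ladder} we may assume $m_-\ge m_+$, passing to $-X$ if necessary. By \eqref{eq:m3} and $\E L_+^2\ge m_+^2$, it suffices to show that, when $a_->0$,
\begin{equation}\label{eq:key}
\E\big\{(L_--m_-)^2+a_+(A(L_-,L_+)-2L_-)\big\}\ge0 .
\end{equation}
If $m_+=0$, this follows from $A(x,0)=3x$. Otherwise we replace $X$ by $X/m_+$, which divides $a_\pm$ and $L_\pm$ by $m_+$. So we may assume $m_+=1\le m_-$.

Take $g$ from Lemma \ref{lem:test}, with $m=m_-$ and $a=a_+$. Put $R:=q+a_+h$ on $(0,\infty)$ and $R:=0$ elsewhere. Then $R$ is continuous, $|R(x)|\le C(x+x^3)$ for $x\ge0$ and some constant $C$, and $g+a_+\D g\le R$ almost everywhere on $\R$. Let $\rho_n$ be a smooth probability density supported in $(1/n,2/n)$. Since $\D$ commutes with convolution, \eqref{eq:pos} applied to $g*\rho_n$ gives
\[ \E\{(R*\rho_n)(L_-)/L_-;\,L_->0\}\ge0 . \]
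The integrand is bounded in absolute value by $C(1+L_-^2)$. Dominated convergence yields $\E\{R(L_-)/L_-;L_->0\}\ge0$. This is the part of the expectation \eqref{eq:key} over $\{L_->0\}$. On $\{L_-=0\}$ the integrand in \eqref{eq:key} is nonnegative.

\medskip\noindent\emph{Step 2.} Comparing \eqref{eq:acirc} with \eqref{eq:m2}, we find
\begin{equation}\label{eq:Delta}
2\Delta\,(a_-+a_++\Delta)=a_-m_-+a_+m_+ .
\end{equation}
The bracket equals $a_-+a_+^\circ>0$, so $\Delta\ge0$. It follows that
\[ 2\Delta\le\bar m:=\frac{a_-m_-+a_+m_+}{a_-+a_+}. \]
By the Cauchy-Schwarz inequality, $a_-m_-^2+a_+m_+^2\ge\bar m(a_-m_-+a_+m_+)$. Also $m_-\vee m_+\ge\bar m$. Thus \eqref{eq:ladder} and \eqref{eq:m2} give $\ell\ge\bar m\ge2\Delta$.

The same two relations give
\[ a_-(m_-+2a_+)(m_--\ell)\le a_+m_+(\ell-m_+)\le a_+\ell^2/4 . \]
This implies the last inequality in \eqref{eq:two} if $m_->\ell$, and that inequality is trivial otherwise.
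\end{proof}

\subsection{Proof of the Main Result}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1.} Fix $y$, write $f=f_y$, and put $F(x):=\E f(x-J^\circ)$. Since $J^\circ$ is exponential,
\begin{equation}\label{eq:ode}
f=F+a_-^\circ F' .
\end{equation}
The derivative $F'(x)=\E f'(x-J^\circ)$ is nonnegative, nondecreasing and convex. By \eqref{eq:phi} and \eqref{eq:S}, the measures $\PP(J>s)\,ds$ and $a_-\PP(J+S_-\in ds)$ on $[0,\infty)$ have the same Laplace transform. (This is the equilibrium identity for geometric sums used in \cite{Brown} and \cite{PR}.) Integrating $F'(x-s)$ against them, we get
\begin{equation}\label{eq:ftilde}
F(x)=\E\tilde f(x-J),\qquad\text{where}\quad \tilde f(x):=F(x)+a_-\E F'(x-S_-).
\end{equation}

\medskip\noindent\emph{Step 2.} Let $\delta:=\ell/2$. We claim that
\begin{equation}\label{eq:sandwich}
f(x-\delta)\le\tilde f(x)\le f(x),\qquad x\in\R .
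\end{equation}
The second inequality follows from \eqref{eq:ode}, $a_-\le a_-^\circ$ and the monotonicity of $F'$. For the first one, write
\[ \tilde f(x)-F(x-\delta)=\int_0^\delta F'(x-s)\,ds+a_-\E F'(x-S_-). \]
This is the integral of $F'(x-\cdot)$ against a positive measure. By \eqref{eq:two}, its mass is $a_-+\delta\ge a_-^\circ$ and its barycenter is
\[ \frac{\delta^2+a_-m_-}{2(a_-+\delta)}\le\delta . \]
By Jensen's inequality and monotonicity, the integral is at least $a_-^\circ F'(x-\delta)$. With \eqref{eq:ode} this proves \eqref{eq:sandwich}.

From \eqref{eq:ftilde} and \eqref{eq:sandwich} we obtain $F(x)\le\E f(x-J)\le F(x+\delta)$. Now \eqref{eq:main} follows from \eqref{eq:compare}.

\medskip\noindent\emph{Step 3: sharpness.} Fix $\mu$, $\sigma$ and $r$. For small $\ell>0$, let $X$ be the compound Poisson process that jumps by $\pm\ell$ at rates $(\sigma^2\pm\mu\ell)/(2\ell^2)$. It has mean $\mu$ and variance $\sigma^2$, and \eqref{eq:ell} equals $\ell$. All its strict ladder heights equal $\ell$, so $L_\pm=\ell$. By \eqref{eq:two} and \eqref{eq:Delta}, $\Delta=\ell/2+O(\ell^2)$ as $\ell\downarrow0$. Hence
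\[ 1+\phi_-(\alpha)=1+(a_-^\circ-\Delta)\frac{1-e^{-\alpha\ell}}\ell
=(1+\alpha a_-^\circ)\Big(1-\frac{\alpha\ell}2\Big)+O(\ell^2). \]
For the Cobb-Douglas profit, Proposition \ref{prop:eq} gives $b(x)=b^\circ(x+s)$, where $e^{\alpha s}=(1+\alpha a_-^\circ)/(1+\phi_-(\alpha))$. Thus $s=\ell/2+O(\ell^2)$. Since $b^\circ$ is strictly increasing, no smaller constant is possible.
\end{proof}

\begin{remark}\label{rem:kurt}
If $X_1$ has finite excess kurtosis $k_4=\sigma^{-4}\int z^4\Pi(dz)$, then $\ell^2\le\E\zeta^2=\sigma^2k_4$. Under the hypotheses of Theorem \ref{thm:main} we thus have, whatever the skewness,
\[ b^\circ(x)\le b(x)\le b^\circ\big(x+\tfrac12\sigma\sqrt{k_4}\big). \]
The processes of Step 3 show that this constant is sharp too. Adding a small Brownian part to them shows that the constant $1/2$ remains optimal among the processes that hit points, which are those treated in \cite{FS}.
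\end{remark}

\begin{remark}
Assumption \ref{ass:basic} alone gives no bound of this kind. If $\pi(z,c)=(z\wedge1)\sqrt c$ and $X$ is a Poisson process, then $b(0)=1/(4r^2)>b^\circ(x)$ for every $x\in\R$.
\end{remark}

Letting $r\downarrow0$ in Proposition \ref{prop:ladder} gives two inequalities for random walks. The upper bound in (i) is Kingman's \cite{Kingman}, in its second-moment form.

\begin{corollary}\label{cor:walk}
Let $(\Sigma_n)_{n\ge0}$ be a random walk from $0$ whose step $\Gamma$ satisfies $0<\E|\Gamma|^3<\infty$.
\begin{enumerate}
\item[(i)] If $\E\Gamma<0$, then
\[ \frac{\E\Gamma^2}{2|\E\Gamma|}-\frac{\E|\Gamma|^3}{2\,\E\Gamma^2}
\le\E\max_{n\ge0}\Sigma_n\le\frac{\E\Gamma^2}{2|\E\Gamma|}. \]
The lower bound is attained when $\Gamma\in\{-1,1\}$.
\item[(ii)] If $\E\Gamma=0$ and $-H$ is the first strictly negative value of the walk, then
\[ \frac{\E H^2}{\E H}\le\frac{\E|\Gamma|^3}{\E\Gamma^2}. \]
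Equality holds when $\Gamma\in\{-2,-1,0,1\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $X$ be the walk run by a Poisson clock of rate one. Then $\mu=\E\Gamma$, $\sigma^2=\E\Gamma^2$ and $\ell=\E|\Gamma|^3/\E\Gamma^2$.

In case (i), $a_+\to\E\max_n\Sigma_n$ and $a_+^\circ\to\sigma^2/(2|\mu|)$ as $r\downarrow0$, so \eqref{eq:two} gives the bounds. For steps $\pm1$ the maximum is geometric with mean $1/(2|\mu|)-1/2$.

In case (ii), let $\tau$ be the first time that $X<0$. Then $\mathrm d_-=0$ and $n_-(ds)$ is proportional to $\E\{e^{-r\tau};H\in ds\}$. Since $\E H<\infty$ (see \cite{Mog}),
\[ m_-=\frac{\E\{e^{-r\tau}H^2\}}{\E\{e^{-r\tau}H\}}\longrightarrow\frac{\E H^2}{\E H}\qquad\text{as }r\downarrow0 . \]
Also $a_-\ge a_-^\circ-\ell/2\to\infty$, so the claim follows from \eqref{eq:two}. If $\Gamma\in\{-2,-1,0,1\}$, the walk is skip-free upwards, and by duality $\PP(H=j)$ is proportional to $\PP(\Gamma\le-j)$. With $p_j:=\PP(\Gamma=-j)$, both sides equal $(p_1+5p_2)/(p_1+3p_2)$.
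\end{proof}

The ratio in (ii) is the same for weak ladder heights, which are the ones used in \cite{DTW}.

\section{Replacing One Component of the Shock}\label{sec:partial}

We now keep part of the shock unchanged. No moment condition is imposed on that part.

\begin{theorem}\label{thm:partial}
Let Assumptions \ref{ass:basic} and \ref{ass:cx} hold. Let $Z$, $Y$ and $B$ be independent, where $Z$ is any L\'evy process, $Y$ is a centered L\'evy process with variance $\sigma^2\in(0,\infty)$, and $B$ is a standard Brownian motion. Then $b_{Z+\sigma B}\le b_{Z+Y}$. If the quantity $\ell$ in \eqref{eq:ell}, computed for $Y$, is finite, then also
\[ b_{Z+Y}(x)\le b_{Z+\sigma B}(x+\ell),\qquad x\in\R . \]
\end{theorem}

\begin{proof}
We interpolate between the two characteristic exponents, a device used for infinitely divisible laws in \cite{HPS}. Let $\zeta$ and $W$ refer to $Y$. For $\theta\in[0,1]$ and $s\in\R$, put
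\[ X^\theta_t:=Z_t+\sigma B_{(1-\theta)t}+Y_{\theta t},\qquad Q(\theta,s):=\E(s-J^\theta)^+ , \]
where $J^\theta$ is the variable $J$ of $X^\theta$. In law, $X^\theta$ and $X^{\theta'}$ arise from a common process by adding independent centered L\'evy processes of variance $|\theta-\theta'|\sigma^2$. By Doob's inequality there is a coupling with $\E|J^\theta-J^{\theta'}|\le4\sigma\sqrt{|\theta-\theta'|/r}$. In particular, $Q$ is continuous on $[0,1]\times\R$.

\medskip\noindent\emph{Step 1: the derivative in $\theta$.} For $\theta<1$ the variable $X_t^\theta$ has a continuous density $p_t^\theta\le((1-\theta)\sigma^2t)^{-1/2}$. If $\Psi_\theta$ is the exponent of $X^\theta$, the resolvent density
\[ u_\theta(x):=\int_0^\infty e^{-rt}p_t^\theta(x)\,dt=\frac1{2\pi}\int_\R\frac{e^{-i\xi x}}{r+\Psi_\theta(\xi)}\,d\xi \]
is bounded and jointly continuous on $[0,\theta_0]\times\R$ for each $\theta_0<1$. Define
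\[ D_\theta(s):=\frac{\sigma^2}2\,\E\big\{u_\theta(0)-u_\theta(-s)-u_\theta(-W)+u_\theta(-s-W)\big\},\qquad s\ge0 . \]

The function $\varphi_s(x):=x^-\wedge s$ has distributional second derivative $\delta_0-\delta_{-s}$. The generators of $Y$ and $\sigma B$ differ by $g\mapsto\frac{\sigma^2}2\E\{g''(\cdot+W)-g''\}$. For $\theta<\theta_0$, split off from $X_t^\theta$ a Gaussian variable of variance $(1-\theta_0)\sigma^2t$. Averaging over it turns $\varphi_s$ into a function with bounded derivatives of all orders, and Dynkin's formula gives
\[ \partial_\theta\E\varphi_s(X_t^\theta)=-\frac{t\sigma^2}2\,\E\big\{p_t^\theta(0)-p_t^\theta(-s)-p_t^\theta(-W)+p_t^\theta(-s-W)\big\}. \]
Insert $1-e^{-zx^-}=z^2\int_0^\infty e^{-zs}\varphi_s(x)\,ds$ in \eqref{eq:spitzer}. The bound on $p^\theta_t$ permits differentiation under the integrals, so
\[ \partial_\theta\log\E e^{-zJ^\theta}=z^2\int_0^\infty e^{-zs}D_\theta(s)\,ds,\qquad z>0 . \]
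The Laplace transform of $Q(\theta,\cdot)$ is $z^{-2}\E e^{-zJ^\theta}$, and $D_\theta(0)=0$. Uniqueness of Laplace transforms therefore yields
\begin{equation}\label{eq:dQ}
Q(\theta,s)-Q(0,s)=\int_0^\theta\E D_\vartheta\big((s-J^\vartheta)^+\big)\,d\vartheta,\qquad\theta<1 .
\end{equation}
The integrand is jointly continuous.

For $\theta<1$ we have $\PP(X_t^\theta<0)\to1/2$ as $t\downarrow0$. By \eqref{eq:spitzer}, the infinitely divisible variable $J^\theta$ then has infinite L\'evy measure, so it has no atoms \cite[Theorem 27.4]{Sato}. Hence $\partial_sQ=\PP(J^\theta<s)$ is jointly continuous too, and $Q$ is $C^1$ on $[0,1)\times\R$.

\medskip\noindent\emph{Step 2: bounds on $D_\theta$.} Write $u=u_\theta$, and let $\tau_x$ be the first time that $X^\theta$ equals $x$. Since $u$ is bounded and continuous, $\E e^{-r\tau_x}=u(x)/u(0)$; see \cite[Section II.5]{Bertoin}. The strong Markov property at $\tau_x$ gives $u(0)u(x+y)\ge u(x)u(y)$. Therefore
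\[ u(0)-u(x)-u(y)+u(x+y)\ge\frac{(u(0)-u(x))(u(0)-u(y))}{u(0)}\ge0 . \]
Applied to the pair $(x+y,-y)$, this gives $u(x+y)-u(x)\le u(0)-u(-y)$. Taking $x=-s$ and $y=-W$ in both inequalities, we get
\[ 0\le D_\theta(s)\le\frac{\sigma^2}2\,\E\{2u(0)-u(W)-u(-W)\}. \]

Let $k(\xi):=\E\cos(\xi W)=\E\operatorname{sinc}^2(\xi\zeta/2)\in[0,1]$, where $\operatorname{sinc}x=\sin x/x$. By \eqref{eq:W}, $\operatorname{Re}\Psi_\theta(\xi)\ge\frac12\sigma^2\xi^2(1-\theta+\theta k(\xi))$. The Fourier formula for $u$ and the inequality $\operatorname{Re}(1/z)\le1/\operatorname{Re}z$, valid for $\operatorname{Re}z>0$, now give
\[ D_\theta(s)\le c(\theta):=\frac1\pi\int_\R\frac{1-k(\xi)}{1-\theta+\theta k(\xi)}\,\frac{d\xi}{\xi^2}. \]
By Tonelli's theorem and Jensen's inequality,
\[ \int_0^1c(\theta)\,d\theta=-\frac1\pi\int_\R\log k(\xi)\,\frac{d\xi}{\xi^2}
\le-\frac1\pi\,\E\int_\R\log\operatorname{sinc}^2(\xi\zeta/2)\,\frac{d\xi}{\xi^2}=\E|\zeta|=\ell . \]
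Here we used $\int_\R x^{-2}\log|\operatorname{sinc}x|\,dx=-\pi$. This follows from Poisson's formula for the outer function $e^{iz}\operatorname{sinc}z$ at $z=iy$, on letting $y\downarrow0$.

\medskip\noindent\emph{Step 3: conclusion.} By \eqref{eq:dQ}, $\partial_\theta Q\ge0$, so $Q(0,s)\le Q(1,s)$. If $\ell<\infty$, then $c$ is finite and continuous on $[0,1)$, and $\partial_\theta Q\le c(\theta)\,\partial_sQ$. Hence $\theta\mapsto Q(\theta,s+\int_\theta^1c)$ is nonincreasing, and $Q(1,s)\le Q(0,s+\ell)$.

For fixed $x$ and $y$, the function $j\mapsto f_y(x-j)$ is convex, nonincreasing and nonnegative on $\R$. It is therefore a constant plus a positive mixture of the functions $j\mapsto(s-j)^+$, $s\in\R$. It follows that $\E f_y(x-J^0)\le\E f_y(x-J^1)$ and, if $\ell<\infty$, that $\E f_y(x-J^1)\le\E f_y(x+\ell-J^0)$. We conclude by \eqref{eq:compare}.
\end{proof}

Theorem \ref{thm:partial} gives an error bound for the Gaussian approximation of small jumps studied in \cite{AR}.

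\begin{corollary}
Let Assumptions \ref{ass:basic} and \ref{ass:cx} hold, and let $X$ be any L\'evy process. Let $b_\varepsilon$ be the boundary obtained when the compensated jumps of modulus at most $\varepsilon$ are replaced by an independent Brownian motion of the same variance. Then $b_\varepsilon(x)$ is nonincreasing in $\varepsilon$, and
\[ b_\varepsilon(x)\le b(x)\le b_\varepsilon(x+\varepsilon),\qquad x\in\R . \]
\end{corollary}

\begin{proof}
Let $Y$ consist of the compensated jumps with modulus in $(\varepsilon',\varepsilon]$, where $0\le\varepsilon'<\varepsilon$. If $Y\ne0$, then $\ell\le\varepsilon$ and Theorem \ref{thm:partial} applies.
\end{proof}

\begin{remark}
Taking $Z_t=\mu t$, we see from Theorem \ref{thm:main} that the shift in Theorem \ref{thm:partial} cannot be reduced to a multiple of $\ell$ smaller than $\ell/2$. We do not know whether $\ell/2$ suffices under Assumption \ref{ass:cx}, even for this choice of $Z$.
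\end{remark}

\section{Explicit Results}\label{sec:examples}

In this section $X$ has a finite third moment and positive variance.

\subsection{Cobb-Douglas Operating Profit}

Let $\pi(z,c)=z^\alpha c^\beta$ with $\alpha,\beta\in(0,1)$. By Proposition \ref{prop:eq},
\[ b^\circ(x)=\bigg(\frac{\beta e^{\alpha x}}{r(1+\alpha a_-^\circ)}\bigg)^{1/(1-\beta)} . \]

\begin{proposition}
For a Cobb-Douglas profit,
\begin{equation}\label{eq:CD}
1\le\frac{b(x)}{b^\circ(x)}\le\exp\Big(\frac{\alpha\ell}{2(1-\beta)}\Big).
\end{equation}
Suppose also that $\E e^{\alpha X_1/(1-\beta)}<e^r$ and that the initial capacity is zero. Then a firm that follows $b^\circ$ instead of $b$ loses at most the fraction $\alpha^2\beta\ell^2/(8(1-\beta)^2)$ of its expected net profit \eqref{eq:payoff}.
\end{proposition}

\begin{proof}
Here $f_y(x)=\beta y^{\beta-1}e^{\alpha x}$, so Theorem \ref{thm:main} applies and gives \eqref{eq:CD}. The ratio $b/b^\circ=e^s$ is constant.

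Consider the capacity process $\lambda\sup_{u<t}b(x+X_u)$, for $\lambda>0$. By Fubini's theorem its payoff is
\[ \E\big\{r^{-1}e^{\alpha(x+X_T)}\lambda^\beta b(x+M)^\beta-\lambda b(x+M)\big\}
=\Big(\frac{\lambda^\beta}\beta-\lambda\Big)\E b(x+M), \]
where we conditioned on $M$ and used \eqref{eq:FS}. The last expectation is finite by the moment condition and the factorization. Comparing $\lambda=e^{-s}$ with $\lambda=1$, the relative loss is
\[ 1-\frac{e^{-\beta s}-\beta e^{-s}}{1-\beta}
=\frac\beta{1-\beta}\int_0^s(e^{-\beta t}-e^{-t})\,dt\le\frac{\beta s^2}2 . \]
Now use \eqref{eq:CD}.
\end{proof}

For example, take $\alpha=\beta=1/2$, $\sigma=0.2$ and excess kurtosis at most $1$. By Remark \ref{rem:kurt}, jumps raise the boundary by less than $11\%$. Under the additional hypotheses of the proposition, ignoring them costs at most $0.25\%$ of the expected net profit.

\subsection{CES Operating Profit}

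Let $\pi(z,c)=(\alpha z^\gamma+(1-\alpha)c^\gamma)^{1/\gamma}$ with $\alpha,\gamma\in(0,1)$, and let $r>\kappa=(1-\alpha)^{1/\gamma}$. As in \cite[Section 4.2]{FS}, equation \eqref{eq:FS} gives $b(x)=Ke^x$ and $b^\circ(x)=K^\circ e^x$. The constant $K$ depends on the whole law of $J$, whereas $K^\circ$ requires only an integral against an exponential density.

\begin{proposition}
For every $\gamma\in(0,1)$ one has $K^\circ\le K\le e^{\ell}K^\circ$. If $\gamma\le5/6$, that is, if the elasticity of substitution $1/(1-\gamma)$ is at most $6$, then $K\le e^{\ell/2}K^\circ$.
\end{proposition}

\begin{proof}
Put $p:=(1-\gamma)/\gamma$ and $\omega:=\frac\alpha{1-\alpha}\,y^{-\gamma}e^{\gamma x}$. Then $f_y(x)=\kappa(1+\omega)^p$ and
\begin{align*}
f_y''(x)&=\kappa\gamma^2p\,\omega(1+\omega)^{p-2}(1+p\omega),\\
f_y'''(x)&=\kappa\gamma^3p\,\omega(1+\omega)^{p-3}\big((1-p\omega)^2+(5p-1)\omega\big).
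\end{align*}
So Assumption \ref{ass:cx} always holds, and Assumption \ref{ass:cx3} holds exactly when $p\ge1/5$, that is, when $\gamma\le5/6$. The two claims follow from Theorem \ref{thm:partial}, with $Z_t=\mu t$, and from Theorem \ref{thm:main}.
\end{proof}

\end{document}
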